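# How Many Machine-Learned Regressors Can a Regression Carry? Partial Identification with Separately Validated Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear regression on $L$ binary labels. Each label is measured by a machine-learned proxy with a known error rate of order $e$, and each proxy is validated in its own sample. The identified set is then defined by a multi-marginal optimal transport problem. We show that as $e\to0$, uniformly in $L$ below a breakdown threshold, this problem reduces to two inequalities in one scalar function. The reduction is asymptotically exact for balanced labels with a common symmetric error rate, and holds up to one constant in general. It reveals two transitions. Near $L=1/e$, the identified set expands from the plug-in coefficient, and the sharp bounds on diffuse contrasts then approach Leamer's extreme bounds, which contain zero. At a sharp threshold of order $1/e^2$, the set explodes. For independent balanced proxies we obtain this threshold exactly: 16 proxies of 90% accuracy leave every coefficient unrestricted. When errors are independent, validating the labels in pairs removes both transitions.

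**Keywords:** machine learning proxies, partial identification, multi-marginal optimal transport, misclassification, extreme bounds.

## Introduction

Language models make it cheap to extract many variables from one document. A job posting can be coded for remote work, dozens of skills, and dozens of amenities, and all of these labels can enter a wage regression. Ground truth remains expensive. Each classifier may therefore come with its own validation sample, which reveals how often it errs but not whether different classifiers err together.

Li (2026, Section 5) provides a framework for this situation. Each proxy links the downstream sample to one validation sample, no restriction is placed on the prediction errors, and the identified set is characterized by multi-marginal optimal transport. That characterization is exact. It does not indicate how large the set is, however, and its dual contains a minimization over all label configurations.

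In this paper, we ask how many separately validated proxies a regression can accommodate, and what the identified set looks like as their number grows. With few accurate proxies the set is close to the plug-in coefficient. The question is how this conclusion fails.

The key idea is that only two patterns of error matter. In the first, errors are spread over ordinary observations and tilted so as to move the regression index in a common direction. In the second, many classifiers fail together on a few observations, which act as leverage points. Each pattern contributes one inequality, and we prove that no other pattern enlarges the set in the limit.

Our results relate to two lines of work. The first bounds regression coefficients under imperfect measurement. Klepper and Leamer (1984), Bekker, Kapteyn, and Wansbeek (1987), and Klepper (1988) treat several mismeasured regressors whose errors are unrelated to the regression disturbance. Kreider (2010) allows arbitrary errors in one binary regressor. Fan et al. (2025) and D'Haultfœuille, Gaillac, and Maurel (2025) use optimal transport to combine two samples. These analyses hold the number of regressors fixed.

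The second line studies cellwise contamination. Alqallaf et al. (2009) observe that most rows of a data matrix are contaminated once $eL$ is large, and Raymaekers and Rousseeuw (2023) derive breakdown values. The closest result is that of Diakonikolas et al. (2025). For Gaussian regressors with known covariance and an adversary who alters a fraction $e$ of each coordinate, they determine the optimal estimation error up to constant factors. Their regimes change at $e\asymp1/L$ and $e\asymp1/\sqrt L$, so these two scales are not new. Here the joint law of the regressors is unknown, which changes the answer: between the two scales their error vanishes, whereas our identified set need not shrink.

Our first contribution is to determine the identified set itself, for a given downstream distribution and across both scales. In the intermediate range the resulting bounds are those of the ellipsoid of Chamberlain and Leamer (1976) and Leamer (1982), who derived it as the set of posterior means under an arbitrary prior covariance. Our second contribution is a sharp breakdown threshold, with an exact formula for every $L$ in a benchmark design. To our knowledge, both results are new.

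Section 1 describes the framework, and Section 2 states the main results. Section 3 compares validation designs, and Section 4 concludes. Proofs are in the Appendix.

### Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms, and $\|U\|_{L^r}=(\mathbb E|U|^r)^{1/r}$. The positive and negative parts of $U$ are $U^\pm$, and $U^\circ:=U-\mathbb EU$. Distances between parameters are Euclidean.

## 1. Analytical Framework and Examples

The outcome $Y$ has mean zero and variance one. The regressor vector is $Z\in\mathbb R^d$, and its observed version is $\hat Z$. For $l\le L$, $Z_l\in\{-1,1\}$ is a latent label and $\hat Z_l\in\{-1,1\}$ is its proxy. The remaining coordinates, if any, are controls with $Z_l=\hat Z_l$.

The downstream sample identifies the law $F$ of $(Y,\hat Z)$. The $l$th validation sample identifies the law $G_l$ of $(Z_l,\hat Z_l)$, which we describe by

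$$p_l(z):=\mathbb P(\hat Z_l=z),\qquad e_l(z):=\mathbb P(Z_l\ne z\mid \hat Z_l=z),\qquad z=\pm1 .$$

The laws $F$ and $G_l$ agree on $\hat Z_l$. Let $\mathcal H$ be the set of joint laws of $(Y,\hat Z,Z)$ with these marginals. All of them share the same mean $\mu:=\mathbb EZ$. One member of $\mathcal H$ has *independent errors*: given $(Y,\hat Z)$, the labels are obtained by flipping the proxies independently with probabilities $e_l(\hat Z_l)$.

**Definition 1 (Identified set).** The identified set for the slopes in a regression with an intercept is

$$\Theta_I:=\big\{\theta\in\mathbb R^d:\ \mathbb E_H\big[Z\{Y-\theta^\top(Z-\mu)\}\big]=0\text{ for some }H\in\mathcal H\big\}.$$

This is Li's identified set with multiple validation marginals, applied to the regression moments of his Example 2. We write $\Sigma:=\operatorname{Var}(\hat Z)$, and $b:=\Sigma^{-1}\mathbb E[\hat ZY]$ is the plug-in coefficient.

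**Assumption 1 (Regularity).** For constants $K\ge2$ and $e\in(0,1/4]$:

1. $\|Y\|_{L^4}\le K$, and $K^{-1}\le\|a^\top\hat Z^\circ\|_{L^2}\le\|a^\top\hat Z^\circ\|_{L^4}\le K$ for every unit vector $a$.
2. $p_l(z)\ge1/K$ and $e/K\le e_l(z)\le e$ for all $l\le L$ and $z=\pm1$.

The first condition allows dependent proxies but keeps the eigenvalues of $\Sigma$ away from zero and infinity. The second requires the error rates to be of a common order. In all limits below, $K$ is fixed, while $L$, $d$, $F$, and the $G_l$ may vary with $e$.

**Example 1 (Symmetric and benchmark designs).** A design is *symmetric* if $p_l(z)=1/2$ and $e_l(z)=e$ for all $l$ and $z$. The *benchmark design* is the symmetric design with independent proxies and no controls. Neither restricts how $Y$ depends on $\hat Z$.

## 2. Identification with Separately Validated Proxies

### 2.1. A characterization by two inequalities

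For $a\in\mathbb R^d$, define the observed index $R_a$, the error budget $B(a)$, and the *breakdown index* $\kappa$ by

$$R_a:=a^\top(\hat Z-\mu),\qquad B(a):=2\sum_{l\le L}|a_l|\,\mathbb P(Z_l\ne\hat Z_l),\qquad \kappa:=\sup_{a\ne0}\frac{B(a)}{\mathbb E|R_a|}.$$

All three are identified. Under any $H\in\mathcal H$, misclassification moves $R_a$ by at most $B(a)$ on average.

For $\tau\in\mathbb R^d$, let $|\tau|_*:=|\tau|_\infty$ if the control coordinates of $\tau$ vanish, and $|\tau|_*:=\infty$ otherwise.

**Definition 2.** For $\rho>0$, let $\mathcal S(\rho)$ be the set of $\theta$ for which there is a mean-zero, square-integrable function $V$ of $(Y,\hat Z)$ such that

$$\mathbb E|V-R_\theta|\le B(\theta),\tag{1}$$

$$\big|\mathbb E[\hat Z(Y-V)]\big|_*^2\le\rho\,\mathbb E[V(Y-V)].\tag{2}$$

The function $V$ is the fitted value on ordinary observations. Inequality (1) says that errors can move the observed index to $V$. Inequality (2) says that leverage points can offset what remains of the normal equations.

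Let $\underline p,\bar p$ and $\underline e,\bar e$ be the smallest and largest of the $p_l(z)$ and of the $e_l(z)$. Set

$$\underline\rho:=8\underline p^2\underline e,\qquad \bar\rho:=8\bar p^2\bar e .$$

**Theorem 1.** *For every $K$ there is a function $\omega_K$, with $\omega_K(e)\to0$ as $e\to0$, such that the following holds whenever Assumption 1 is satisfied and $\kappa\le1-1/K$.*

1. *Every point of $\mathcal S(\underline\rho)$ is within $\omega_K(e)$ of $\Theta_I$.*
2. *Every point of $\Theta_I$ is within $\omega_K(e)$ of $\mathcal S(\bar\rho)$.*

*In particular, in a symmetric design the Hausdorff distance between $\Theta_I$ and $\mathcal S(2e)$ is at most $\omega_K(e)$.*

The approximation error does not depend on the number of labels or controls. If $F$ has $n$ support points, checking (1)–(2) for a given $\theta$ is a convex feasibility problem in $n$ unknowns. No enumeration of label configurations is required.

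### 2.2. From the plug-in coefficient to extreme bounds

When $L\ll1/e^2$, the budget in (1) is negligible and $V$ can be eliminated. Define the convex set

$$\mathcal E(\rho):=\big\{\theta:\ |\Sigma(b-\theta)|_*^2\le\rho\,\theta^\top\Sigma(b-\theta)\big\}.$$

**Corollary 1.** *Suppose Assumption 1 holds along a sequence with $e^2L\to0$.*

1. *The conclusions of Theorem 1 hold with $\mathcal E$ in place of $\mathcal S$ and $o(1)$ in place of $\omega_K(e)$.*
2. *If $eL\to0$, then $\sup_{\theta\in\Theta_I}\|\theta-b\|\to0$.*
3. *Suppose there are no controls, $\|a\|=1$, and $|a|_\infty+|\mathbb E[\hat ZY]|_\infty=o(\sqrt e)$. Then the supremum and infimum of $a^\top\theta$ over $\Theta_I$ are*

$$\tfrac12a^\top b\ \pm\ \tfrac12\sqrt{(b^\top\Sigma b)(a^\top\Sigma^{-1}a)}+o(1).\tag{3}$$

The condition in part 3 holds when $eL\to\infty$ and the entries of $a$ and $\mathbb E[\hat ZY]$ are $O(L^{-1/2})$. The limits in (3) are Leamer's extreme bounds. By the Cauchy–Schwarz inequality, they enclose zero. They also do not involve the error rates, so better classifiers bring no first-order improvement within this range.

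**Example 2 (The first transition).** In the benchmark design, let $b=b_0\mathbf 1/\sqrt L$ with $b_0>0$. The set $\mathcal E(2e)$ is convex and invariant under permutations, so $\mathbf 1^\top\theta/\sqrt L$ attains its extremes at points $x\mathbf 1/\sqrt L$. Such a point belongs to $\mathcal E(2e)$ if and only if $(b_0-x)^2\le2eL\,x(b_0-x)$. When $e^2L\to0$, the sharp bounds on this aggregate effect are therefore, up to $o(1)$,

$$\Big[\frac{b_0}{1+2eL},\ b_0\Big].$$

For 25 classifiers of 98% accuracy, the lower limit is half the plug-in value. ∎

### 2.3. Breakdown

Theorem 1 requires $\kappa<1$. The next result shows that this threshold is sharp.

**Theorem 2.**

1. *Suppose Assumption 1 holds along a sequence with $e\to0$. If $\kappa\le1-1/K$, then $\Theta_I$ is uniformly bounded. If $\kappa\ge1+1/K$ and $\mathbb E\operatorname{Var}(Y\mid\hat Z)\ge1/K$, then its diameter tends to infinity.*

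2. *Consider the benchmark design with any $L\ge2$, any $e\in(0,1/2]$, and any outcome of unit variance. Let $k:=\lfloor L/2\rfloor$ and*

$$e_L^*:=\frac12\binom{2k}{k}4^{-k}\sim\frac1{\sqrt{2\pi L}} .$$

*Then $\kappa=e/e^*_L$. If $e<e_L^*$, every $\theta\in\Theta_I$ satisfies $|\theta|_1\le1/\{2(e_L^*-e)\}$. If $e\ge e_L^*$, the projection of $\Theta_I$ on every coordinate is $\mathbb R$.*

Part 2 involves no approximation and gives the following values.

| Accuracy of each proxy | 90% | 95% | 98% |
|---|---|---|---|
| Smallest $L$ at which every coefficient is unrestricted | 16 | 64 | 398 |

Theorem 1 also describes the approach to breakdown.

**Example 3 (The second transition).** In the benchmark design, let $Y\sim N(0,1)$ be independent of the proxies, so that $b=0$. Let $e\to0$ and $e\sqrt{2\pi L}\to\kappa_0\in(0,1)$. For $r>0$, let $\zeta_r\sim N(0,r^2+1/4)$ and

$$\phi(r):=\mathbb E(|\zeta_r|-x)^+,\qquad\text{where }x>0\text{ solves }\mathbb E\min(\zeta_r^2,x^2)=1/4 .$$

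The sharp bounds on $\mathbf 1^\top\theta/\sqrt L$ converge to $\pm r^*$, where $r^*$ is the unique positive root of $\phi(r)=\kappa_0\sqrt{2/\pi}\,r$ (see Appendix B). At $\kappa_0=1/2$, $r^*\approx0.9$. An outcome unrelated to the proxies is thus compatible with large effects of the labels. ∎

## 3. Extension

A researcher could enrich the validation data in two ways. *Pairwise validation* reveals the law of $(Z_l,\hat Z_l,Z_j,\hat Z_j)$ for all $l,j$, but never the outcome. *Separate complete validation* reveals the law of $(Y,\hat Z,Z_l)$ for every $l$, but never two labels together. In each case, the identified set is obtained by adding these marginals to the definition of $\mathcal H$.

**Proposition 1.** *Suppose Assumption 1 holds and there are no controls. Suppose the true law has independent errors, which the researcher does not assume.*

1. *Under pairwise validation, the identified set has diameter at most $C\sqrt e$ for all $L$ and all $e\le e_0$, where $C$ and $e_0>0$ depend only on $K$.*
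2. *Under separate complete validation, Corollary 1 holds unchanged.*

The first transition therefore comes from ignorance about the dependence among errors. Adding the outcome and all the proxies to each validation sample does not prevent it.

## 4. Discussion

The accuracy that a proxy needs depends on how many others enter the regression. With separate validation, error rates well below $1/L$ keep the identified set near the plug-in coefficient, and error rates below a threshold of order $1/\sqrt L$ keep it bounded. Labeling several variables on the same documents can remove the dependence on $L$.

The results have limitations. Outside symmetric designs, Theorem 1 determines the constant in (2) only up to the interval $[\underline\rho,\bar\rho]$, although neither (3) nor the threshold $\kappa=1$ is affected. We give no rate for $\omega_K$, so the theorem resolves contrasts of order one rather than individual coefficients of order $L^{-1/2}$. Finally, $\Theta_I$ uses only the usual regression moments. Further restrictions on the disturbance, such as conditional mean independence, may shrink it.

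## Appendix A. Proof for Theorem 1

Positive constants $c$ and $C$ depend only on $K$ and may change from line to line. A subscript indicates further dependence. We identify the indices $\pm1$ with $\pm$ and write $\Delta:=Z-\hat Z$.

### A.1. Preliminaries

Hölder's inequality and $\|U\|_{L^{4/3}}^2\le\|U\|_{L^1}\|U\|_{L^2}$ give

$$\max\big\{\|\mathbb E[\hat Z^\circ U]\|,\ |\mathbb E[YU]|\big\}\le K(\mathbb E|U|)^{1/2}(\mathbb EU^2)^{1/4}.\tag{4}$$

From $\|U\|_{L^2}^3\le\|U\|_{L^1}\|U\|_{L^4}^2$ we obtain

$$\mathbb E|R_a|\ge\tfrac12\mathbb E|a^\top\hat Z^\circ|\ge c\|a\|.\tag{5}$$

We also use the identity

$$\mathbb 1\{\hat Z_l=z\}=p_l(z)+z\hat Z_l^\circ/2 .\tag{6}$$

Suppose $\kappa\le1-1/K$. Let $\tilde Z$ be any square-integrable vector with mean $\mu$ such that $\mathbb E|a^\top(\tilde Z-\hat Z)|\le B(a)$ for all $a$. Then $\mathbb E|a^\top(\tilde Z-\mu)|\ge(1-\kappa)\mathbb E|R_a|$. Moreover, $|\mathbb ER_a|\le B(a)$, so $B(a)\le\kappa\{K\|a\|+B(a)\}$. Using (5), and taking $a$ to be the indicator of the label coordinates for the last claim, we get

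$$\operatorname{Var}(\tilde Z)\succeq cI,\qquad B(a)\le K^2\|a\|,\qquad e^2L\le C.\tag{7}$$

Given $s\in\{-1,1\}^L$ and nonnegative mean-one functions $h_+,h_-$ of $(Y,\hat Z)$, define the *surrogate regressor*

$$\tilde Z:=\hat Z+\gamma_+h_+-\gamma_-h_-,\qquad \gamma_{\pm,l}:=2s_l\,p_l(\mp s_l)\,e_l(\mp s_l)\quad(l\le L),\tag{8}$$

where $\gamma_\pm$ vanish on the controls. It has mean $\mu$ and satisfies $\mathbb E|a^\top(\tilde Z-\hat Z)|\le B(a)$ for all $a$. Also $\|\gamma_\pm\|\le2e\sqrt L$. If $s_la_l=|a_l|$ for all $l\le L$, then $B_\pm:=a^\top\gamma_\pm\ge0$ satisfy

$$B_++B_-=B(a),\qquad B_+-B_-=-\mathbb ER_a .\tag{9}$$

Write $\tilde\Sigma:=\operatorname{Var}(\tilde Z)$.

### A.2. Constructing joint laws

**Lemma 1.** *Let $M\ge1$. Suppose $e^2L\le M$, $1/M\le h_\pm\le M$, $\|m\|\le M$, and $|m|_*^2\le\underline\rho$. If $e$ is small enough given $(K,M)$, there are $Z$ and $\xi$ with the following properties. The law of $(Y,\hat Z,Z)$ lies in $\mathcal H$. The variable $\xi$ is independent of $(Y,\hat Z)$, with mean zero and variance one. For every unit vector $a$,*

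$$\|a^\top(Z-\tilde Z-\xi m)\|_{L^2}\le C_M\sqrt e .\tag{10}$$

*If $h_\pm\equiv1$, then also $\mathbb P(Z_l\ne\hat Z_l\mid Y,\hat Z)=e_l(\hat Z_l)$.*

*Proof.* Put $u:=m/\sqrt{2\underline e}$, so that $|u_l|\le2\underline p$ and $\|u\|^2\le C_M/e$. Let $O\in\{-1,0,1\}$ be independent of $(Y,\hat Z)$ with $\mathbb P(O=1)=\mathbb P(O=-1)=\underline e$. Set $\xi:=O/\sqrt{2\underline e}$, so that $\xi m=Ou$.

Given $(Y,\hat Z,O)$, flip the proxies independently. When $\hat Z_l=z$, use the probability

$$\pi_l:=\begin{cases}(-Ou_lz)^+/\{2p_l(z)\},&O\ne0,\\ \nu_l(z)\,h_{-s_lz},&O=0,\end{cases}\qquad \nu_l(z):=\frac{e_l(z)-\underline e|u_l|/\{2p_l(z)\}}{(1-2\underline e)\,\mathbb E[h_{-s_lz}\mid\hat Z_l=z]} .$$

Since $0\le\nu_l(z)\le2Me$, these are probabilities for small $e$. By construction $\mathbb E[\pi_l\mid\hat Z_l=z]=e_l(z)$, so the law lies in $\mathcal H$. If $h_\pm\equiv1$, then $\pi_l$ depends only on $(O,\hat Z_l)$, which proves the last claim.

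By (6), $\mathbb E[h_\pm\mid\hat Z_l=z]-1=z\,\mathbb E[h_\pm\hat Z_l^\circ]/\{2p_l(z)\}$. By (4), the squares of these numbers sum to at most $C_M$. Hence

$$\sum_{l,z}\{\nu_l(z)-e_l(z)\}^2\le C_M(e^2\|u\|^2+e^4L+e^2)\le C_Me .\tag{11}$$

Let $\bar Z:=\mathbb E[Z\mid Y,\hat Z,O]$, so that $\bar Z_l=\hat Z_l(1-2\pi_l)$. Conditional independence gives $\|a^\top(Z-\bar Z)\|_{L^2}^2\le4e$. It remains to bound $A:=a^\top(\bar Z-\tilde Z-Ou)$.

On $\{O\ne0\}$, choose $z_l\in\{-1,1\}$ with $-Ou_lz_l=|u_l|$. Then (6) gives

$$\bar Z_l-\hat Z_l-Ou_l=-\frac{|u_l|}{2p_l(z_l)}\hat Z_l^\circ .$$

Given $O$, these coefficients are nonrandom and at most one in absolute value. Also $|a^\top(\tilde Z-\hat Z)|\le C_M$. Thus $\mathbb E[A^2\mathbb 1\{O\ne0\}]\le C_Me$.

On $\{O=0\}$, (6) and (8) give

$$\bar Z_l-\tilde Z_l=-\sum_{z=\pm1}\big[2zp_l(z)\{\nu_l(z)-e_l(z)\}+\nu_l(z)\hat Z_l^\circ\big]h_{-s_lz}.$$

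In $A$, the multiplier of each $h_\pm$ is the sum of two terms. One is a constant of size at most $C_M\sqrt e$, by (11). The other is a linear form in $\hat Z^\circ$ whose coefficient vector has norm at most $2Me$. Thus $\mathbb E[A^2\mathbb 1\{O=0\}]\le C_Me$. ∎

By (10), $\operatorname{Var}(Z)$ and $\mathbb E[ZY]$ are within $C_M\sqrt e$ of $\tilde\Sigma+mm^\top$ and $\mathbb E[\tilde ZY]$, respectively. When $\tilde\Sigma\succeq cI$ and $e$ is small, it follows that

$$\operatorname{dist}\big((\tilde\Sigma+mm^\top)^{-1}\mathbb E[\tilde ZY],\ \Theta_I\big)\le C_M\sqrt e .\tag{12}$$

### A.3. Decomposing an arbitrary joint law

Call $\theta$ *$(\rho,\delta)$-feasible* if there are a mean-zero $V\in L^2(F)$ and $\tau\in\mathbb R^d$ such that, with $v:=\mathbb E[V(Y-V)]$,

$$\mathbb E|V-R_\theta|\le B(\theta)+\delta,\qquad\|\mathbb E[\hat Z(Y-V)]-\tau\|\le\delta,\qquad|\tau|_*^2\le\rho(v+\delta).$$

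**Lemma 2.** *Every $\theta\in\Theta_I$ is $(\bar\rho,Ce^{1/32})$-feasible.*

*Proof.* Work under a law in $\mathcal H$ for which $\theta$ solves the normal equations. The residual $\varepsilon:=Y-\theta^\top(Z-\mu)$ has mean zero, and $\mathbb E\varepsilon^2=\mathbb E[Y\varepsilon]\le1$. Define

$$\varepsilon_1:=\varepsilon\mathbb 1\{|\varepsilon|\le e^{-1/4}\},\qquad\varepsilon_3:=\varepsilon\mathbb 1\{|\varepsilon|>e^{-3/4}\},\qquad\varepsilon_2:=\varepsilon-\varepsilon_1-\varepsilon_3 .$$

Then $\mathbb E|\varepsilon-\varepsilon_1|\le e^{1/4}$. Take $V:=Y-\mathbb E[\varepsilon_1^\circ\mid Y,\hat Z]$. Since $Y-R_\theta=\varepsilon+\theta^\top\Delta$, Jensen's inequality gives $\mathbb E|V-R_\theta|\le B(\theta)+2e^{1/4}$. Jensen's inequality and (4) give

$$v\ge\mathbb E[Y\varepsilon_1]-\mathbb E\varepsilon_1^2\ge\mathbb E\varepsilon_2^2-Ke^{1/8}.\tag{13}$$

By (4) again, $\mathbb E[\hat Z(Y-V)]=\mathbb E[\hat Z^\circ\varepsilon_1]$ is within $Ke^{1/8}$ of

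$$\tau^0:=\mathbb E[\hat Z\varepsilon]=-\mathbb E[\Delta\varepsilon].$$

This vector vanishes on the controls and satisfies $|\tau^0_l|\le2\sqrt e$.

We next show that large residuals are nearly unrelated to most proxies. By (4), the vectors $g_\pm:=\mathbb E[\hat Z^\circ(\varepsilon_2^\pm)^2]$ have norm at most $Ke^{-3/8}$. The set $J$ of labels with $\max_\pm|g_{\pm,l}|>e^{1/16}$ therefore has at most $2K^2e^{-7/8}$ elements. Let $\tau$ equal $\tau^0$ outside $J$ and zero on $J$. Then $\|\tau-\tau^0\|\le Ce^{1/16}$.

For a label $l\notin J$, (6) yields

$$\mathbb E[\mathbb 1\{\hat Z_l=z\}(\varepsilon_2^\pm)^2]\le\bar p\,\mathbb E(\varepsilon_2^\pm)^2+e^{1/16}.$$

The event $\{\hat Z_l=z\ne Z_l\}$ has probability at most $\bar p\bar e$, and $\Delta_l=-2z$ on it. By the Cauchy–Schwarz inequality,

$$|\mathbb E[\Delta_l\varepsilon_2]|\le2\sqrt{\bar p\bar e}\,\sum_\pm\big\{\bar p\,\mathbb E(\varepsilon_2^\pm)^2+e^{1/16}\big\}^{1/2}\le(\bar\rho\,\mathbb E\varepsilon_2^2)^{1/2}+4e^{1/2+1/32}.$$

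Each of $|\mathbb E[\Delta_l\varepsilon_1]|$ and $|\mathbb E[\Delta_l\varepsilon_3]|$ is at most $2e^{3/4}$. As $\bar\rho\ge ce$, we obtain $|\tau|_*^2\le\bar\rho(\mathbb E\varepsilon_2^2+Ce^{1/32})$. Now apply (13). ∎

### A.4. Removing the slack

**Lemma 3.** *Consider a sequence of populations satisfying Assumption 1, with $\kappa\le1-1/K$ and $e\to0$. Let $\rho$ be $\underline\rho$ or $\bar\rho$, and let $\theta$ be $(\rho,\delta)$-feasible with $\delta\to0$. Then $\operatorname{dist}(\theta,\mathcal S(\rho))\to0$. If $\rho=\underline\rho$, then also $\operatorname{dist}(\theta,\Theta_I)\to0$.*

*Proof.* Assume $\delta\le1$. Feasibility implies $v\ge-\delta$, so $\|V\|_{L^2}\le2$. Hence $(1-\kappa)\mathbb E|R_\theta|\le3$, and (5) and (7) give $\|\theta\|+B(\theta)\le C$.

It suffices to treat subsequences along which $B(\theta)\to\beta$ for some $\beta\ge0$. Fix $t>0$, small enough given $K$ and $\beta$. The statements below hold sufficiently far along the sequence.

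**Step 1: replace $V$ by a surrogate index.** Choose $s$ with $s_l\theta_l=|\theta_l|$, and let $D:=V-R_\theta$. Then $\|D\|_{L^2}\le C$. By (9) with $a=\theta$, $\mathbb ED^\pm\le B_\pm+t$.

If $\beta=0$, set $h_\pm:=1$ and $D^\flat:=0$. If $\beta>0$, set

$$f_\pm:=\frac{\min(D^\pm,1/t)}{B_\pm+2t},\qquad h_\pm:=1+f_\pm-\mathbb Ef_\pm,\qquad D^\flat:=B_+f_+-B_-f_- .$$

In both cases $1/C_t\le h_\pm\le C_t$, the variable $D^\flat$ lies between $0$ and $D$, and $\mathbb E|D-D^\flat|\le Ct$. When $\beta>0$, the last bound follows from

$$\mathbb E[D^\pm-B_\pm f_\pm]\le\mathbb E(D^\pm-1/t)^++\frac{2t\,\mathbb ED^\pm}{B_\pm+2t}\le t\,\mathbb ED^2+2t .$$

Define $\tilde Z$ by (8), and put $V_\vartheta:=\vartheta^\top(\tilde Z-\mu)$ for $\vartheta\in\mathbb R^d$. Then $V_\theta=(R_\theta+D^\flat)^\circ$. By (4),

$$\|\mathbb E[\hat Z(V_\theta-V)]\|+|\mathbb E[Y(V_\theta-V)]|\le C\sqrt t ,$$

$$\mathbb EV_\theta^2\le\mathbb E(R_\theta+D^\flat)^2\le\mathbb EV^2+2\big|\mathbb E[R_\theta(D-D^\flat)]\big|\le\mathbb EV^2+C\sqrt t .$$

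In particular, $\mathbb E[V_\theta(Y-V_\theta)]\ge v-C\sqrt t$.

**Step 2: a sufficient condition.** By (7), $\tilde\Sigma\succeq cI$. The vector $\tilde b:=\tilde\Sigma^{-1}\mathbb E[\tilde ZY]$ satisfies $\tilde b^\top\tilde\Sigma\tilde b\le1$, so $\|\tilde b\|\le C$. Define

$$T(\vartheta):=\tilde\Sigma(\tilde b-\vartheta)=\mathbb E[\tilde Z(Y-V_\vartheta)],\qquad\Psi(\vartheta):=\vartheta^\top T(\vartheta)-|T(\vartheta)|_*^2/\rho .$$

Note that $\vartheta^\top T(\vartheta)=\mathbb E[V_\vartheta(Y-V_\vartheta)]\le1/4$. Because $|\gamma_\pm|_*\le2e$ and $\rho\ge ce$, we have, for $\|\vartheta\|\le C$,

$$\big|T(\vartheta)-\mathbb E[\hat Z(Y-V_\vartheta)]\big|_*\le C_te=o(\sqrt\rho).\tag{14}$$

Suppose $\|\vartheta\|\le C$ and $\Psi(\vartheta)\ge t$. The pair $(\vartheta,V_\vartheta)$ satisfies (1) by construction and (2) by (14). Thus $\vartheta\in\mathcal S(\rho)$.

Moreover, $m:=T(\vartheta)/\{\vartheta^\top T(\vartheta)\}^{1/2}$ satisfies

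$$|m|_*^2\le\rho,\qquad\|m\|\le C_t,\qquad(\tilde\Sigma+mm^\top)\vartheta=\mathbb E[\tilde ZY].$$

If $\rho=\underline\rho$, then (12) gives $\operatorname{dist}(\vartheta,\Theta_I)\to0$.

**Step 3: find such a point near $\theta$.** Let $r:=\mathbb E[\hat Z(Y-V_\theta)]-\tau$, so that $\|r\|\le C\sqrt t$. Put $\theta_1:=\theta+\tilde\Sigma^{-1}r$. Then $T(\theta_1)=T(\theta)-r$, and (14) gives $|T(\theta_1)-\tau|_*=o(\sqrt\rho)$. Also

$$\theta_1^\top T(\theta_1)-\theta^\top T(\theta)=r^\top(\tilde b-\theta-\theta_1).$$

Together with Step 1 and $|\tau|_*^2\le\rho(v+\delta)$, these facts imply $\Psi(\theta_1)\ge-C\sqrt t$. There are three cases.

*(a) $\|\theta_1-\tilde b\|\ge t^{1/8}$.* Since $\Psi(\tilde b)=0$ and $\tilde\Sigma\succeq cI$, strong concavity gives, for $\alpha=t^{1/8}$,

$$\Psi\big((1-\alpha)\theta_1+\alpha\tilde b\big)\ge(1-\alpha)\big\{\Psi(\theta_1)+c\alpha\|\theta_1-\tilde b\|^2\big\}\ge(1-\alpha)(ct^{3/8}-Ct^{1/2})\ge t .$$

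*(b) $\|\theta_1-\tilde b\|<t^{1/8}$ and $\beta>0$.* The vector $\gamma:=\gamma_++\gamma_-$ satisfies $\|\gamma\|\le C$, $|\gamma|_*\le2e$, and $\gamma^\top\tilde b\ge B(\theta)-Ct^{1/8}\ge\beta/2$. Hence

$$\Psi\big(\tilde b-\sqrt t\,\tilde\Sigma^{-1}\gamma\big)\ge\sqrt t\,\beta/2-Ct\ge t .$$

*(c) $\|\theta_1-\tilde b\|<t^{1/8}$ and $\beta=0$.* Here $\tilde Z-\hat Z$ is constant, so $\tilde b=b$. The choice $V=b^\top\hat Z^\circ$ shows that $b\in\mathcal S(\rho)$. By (12) with $m=0$, $\operatorname{dist}(b,\Theta_I)\to0$.

In each case, the point found is within $Ct^{1/8}$ of $\theta$. Letting $t\downarrow0$ proves the lemma. ∎

To prove Theorem 1, note that both sets are nonempty and uniformly bounded, by (7) and the first paragraph of the last proof. Points of $\mathcal S(\underline\rho)$ are $(\underline\rho,0)$-feasible. Points of $\Theta_I$ are $(\bar\rho,Ce^{1/32})$-feasible by Lemma 2. If either distance in the theorem failed to vanish uniformly as $e\to0$, some sequence would contradict Lemma 3. ∎

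## Appendix B. Proofs for Corollary 1 and Example 3

*Proof of Corollary 1.* By (5), $\kappa\le Ce\sqrt L\to0$. Taking $V=\theta^\top\hat Z^\circ$ shows that $\mathcal E(\rho)\subseteq\mathcal S(\rho)$. In the proof of Lemma 3 we now have $\beta=0$, so $\tilde\Sigma=\Sigma$, $\tilde b=b$, and $\{\Psi\ge0\}=\mathcal E(\rho)$. The points found in Step 3 lie in this set. This proves part 1.

The set $\mathcal E(\rho)$ is contained in the uniformly bounded ellipsoid

$$(\theta-b/2)^\top\Sigma(\theta-b/2)\le b^\top\Sigma b/4.\tag{15}$$

For $\theta\in\mathcal E(\rho)$, the vector $\tau=\Sigma(b-\theta)$ satisfies $\|\tau\|^2\le L\rho\|\theta\|\|\tau\|$. Thus $\|\theta-b\|\le CL\rho$, and part 2 follows.

The extremes of $a^\top\theta$ over (15) are the leading terms in (3). If $b^\top\Sigma b\to0$, part 3 is immediate. Passing to subsequences, we may otherwise assume that $b^\top\Sigma b$ is bounded away from zero. For fixed $\lambda\in(-1,1)$, let

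$$\theta:=\frac b2+\frac\lambda2\Big(\frac{b^\top\Sigma b}{a^\top\Sigma^{-1}a}\Big)^{1/2}\Sigma^{-1}a .$$

Then $\theta^\top\Sigma(b-\theta)=(1-\lambda^2)b^\top\Sigma b/4$, while $|\Sigma(b-\theta)|_\infty=o(\sqrt e)$. Hence $\theta\in\mathcal E(\underline\rho)$ eventually. Let $\lambda\to\pm1$. ∎

*Proof for Example 3.* Assumption 1 holds for a fixed $K$, and $\kappa\to\kappa_0$ by Theorem 2. By Theorem 1 we may work with $\mathcal S(2e)$. By symmetry it suffices to treat the upper bound.

Define $\mathsf d(U):=\min\{\mathbb E|U-N|:\mathbb EN^2\le1/4\}$. This functional is convex, depends only on the law of $U$, and is 1-Lipschitz for the Wasserstein-1 distance. Clipping $U$ to $[-x,x]$ minimizes $|U-N|+N^2/(2x)$ pointwise, so $\phi(r)=\mathsf d(\zeta_r)$.

Writing $\zeta_r=r\zeta-Y/2$ with an independent standard normal $\zeta$ shows that $\phi$ is convex. Rescaling $\zeta_r$ to variance $1/4$ shows that $\phi(r)\le r^2$. Also $\phi(r)/r\to\sqrt{2/\pi}$ as $r\to\infty$. Consequently, $\phi(r)-\kappa_0\sqrt{2/\pi}\,r$ is negative on an interval $(0,r^*)$ and positive beyond $r^*$.

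Since $\mathbb E[V(Y-V)]=1/4-\mathbb E(V-Y/2)^2$, every $\theta\in\mathcal S(2e)$ satisfies

$$\mathsf d(\theta^\top\hat Z-Y/2)\le2e|\theta|_1 .$$

The left side is convex in $\theta$ and invariant under signed permutations. It is therefore at least its value at $r\mathbf 1/\sqrt L$, where $r=|\theta|_1/\sqrt L$ is bounded. The central limit theorem yields $\phi(r)\le\kappa_0\sqrt{2/\pi}\,r+o(1)$. Hence $\mathbf 1^\top\theta/\sqrt L\le r\le r^*+o(1)$.

Conversely, fix $r\in(0,r^*)$. Choose $x$ such that

$$\mathbb E\min(\zeta_r^2,x^2)<1/4,\qquad\mathbb E(|\zeta_r|-x)^+<\kappa_0\sqrt{2/\pi}\,r .$$

Let $\theta=r\mathbf 1/\sqrt L$, let $N$ be $\theta^\top\hat Z-Y/2$ clipped to $[-x,x]$, and set $V=Y/2+N$. Then $\mathbb EV=0$, inequality (1) holds eventually, and $\mathbb E[V(Y-V)]$ has a positive limit. The numbers $\mathbb E[\hat Z_l(Y-V)]=-\mathbb E[\hat Z_lN]$ are equal across $l$. By Bessel's inequality their squares are at most $1/(4L)=o(e)$, so (2) holds eventually as well. ∎

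## Appendix C. Proof for Theorem 2

**Part 1.** Any solution of the normal equations satisfies $\theta^\top\operatorname{Var}(Z)\theta\le1$. Boundedness for $\kappa\le1-1/K$ thus follows from (7).

Now let $\kappa\ge1+1/K$. Under independent errors, $\mathbb E[Z^\circ\mid\hat Z]=\Lambda\hat Z^\circ$ for a diagonal matrix $\Lambda$ with entries in $[1-2e,1]$. Hence $\operatorname{Var}(Z)\succeq I/(4K^2)$, and $\Theta_I$ contains a point of norm at most $2K$. We construct another point of arbitrarily large norm.

*Step 1: choose a direction.* Let $L':=\min\{L,\lceil16K^4/e^2\rceil\}$. If $L'=L$, let $a$ be a unit vector attaining $\kappa$. Otherwise, let $a_l=\pm1/\sqrt{L'}$ for $l\le L'$ and zero elsewhere, choosing the signs successively so that $|\mathbb ER_a|\le1$. Then $B(a)\ge8K$ and $\mathbb E|R_a|\le K+1$. In both cases,

$$e^2L'\le C,\qquad B(a)\le C,\qquad B(a)-\mathbb E|R_a|\ge c .$$

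*Step 2: make this direction nearly degenerate.* For the moment, treat the proxies with $l>L'$ as controls. Let $U:=Y-\mathbb E[Y\mid\hat Z]$, fix a large $N$, and set $D:=U/N-R_a$. Choose $s$ with $s_la_l=|a_l|$. By (9), $B_\pm-\mathbb ED^\pm\ge c$. Define

$$f_\pm:=\min(D^\pm,N^2)/B_\pm,\qquad h_\pm:=1+f_\pm-\mathbb Ef_\pm\in[c,C_N].$$

Since $\|D\|_{L^4}\le C$, truncation changes $D$ by at most $C/N^2$ in $L^2$. The surrogate (8) therefore satisfies

$$\|Na^\top(\tilde Z-\mu)-U\|_{L^2}\le C/N .$$

Each $h_\pm$ differs from a function of $\hat Z$ by at most $C|U|/N$. Hence $\|\mathbb E[U\tilde Z]\|\le C/N$.

Apply Lemma 1 with $m=0$. Then flip the proxies with $L'<l\le L$ independently with probabilities $e_l(\hat Z_l)$, so that these labels are uncorrelated with $U$. The resulting law lies in $\mathcal H$, and for small $e$ it satisfies

$$\|Na^\top(Z-\mu)-U\|_{L^2}\le C/N,\qquad\|\mathbb E[UZ]\|\le C/N .$$

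*Step 3: conclude.* Let $\theta$ solve the normal equations under this law. Its residual $\varepsilon$ is orthogonal to $a^\top(Z-\mu)$ and has $\|\varepsilon\|_{L^2}\le1$. Therefore

$$C/N\ge\mathbb E[U\varepsilon]=\mathbb EU^2-\theta^\top\mathbb E[UZ]\ge1/K-C\|\theta\|/N .$$

Thus $\|\theta\|\ge cN$, and $N$ can be taken arbitrarily large.

**Part 2.** The mean absolute value of a simple random walk is $\mathbb E|\sum_{l\le n}\hat Z_l|=n\binom{2k}k4^{-k}$ for $n\in\{2k,2k+1\}$. The function $a\mapsto\mathbb E|a^\top\hat Z|$ is convex and invariant under signed permutations. Hence $\mathbb E|a^\top\hat Z|\ge2e_L^*|a|_1$, with equality at $a=\mathbf 1$. This gives $\kappa=e/e_L^*$.

For $\theta\in\Theta_I$ and an associated law in $\mathcal H$, we have

$$1\ge\mathbb E|\theta^\top Z|\ge2(e_L^*-e)|\theta|_1,$$

which proves the bound for $e<e^*_L$.

For $e\ge e_L^*$, fix a block of $2k$ coordinates, and let $S$ be the sum of their proxies. Consider two ways of generating labels that sum to zero on the block.

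- Flip a uniformly chosen set of $|S|/2$ proxies that carry the majority sign. By symmetry, each conditional error rate is $\mathbb E|S|/(4k)=e_L^*$.
- Draw a uniformly random zero-sum sign vector, independently of $(Y,\hat Z)$. Each conditional error rate is $1/2$.

A mixture of the two has error rate exactly $e$. Flip the remaining proxy, if there is one, independently with probability $e$. The resulting law lies in $\mathcal H$. The indicator vector of the block lies in the kernel of $\operatorname{Var}(Z)$, so the solutions of the normal equations contain a line in that direction. The block can be chosen to contain any given coordinate. ∎

## Appendix D. Proof for Proposition 1

Pairwise validation identifies $\operatorname{Var}(Z)$ and $\operatorname{Var}(\Delta)$. Under independent errors, Appendix C gives $\operatorname{Var}(Z)\succeq I/(4K^2)$. Conditioning on $\hat Z$ gives $\|\operatorname{Var}(\Delta)\|\le4e+4K^2e^2$. Every compatible law $H$ has coefficient

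$$\operatorname{Var}(Z)^{-1}\big(\mathbb E[\hat ZY]+\mathbb E_H[\Delta Y]\big),\qquad\text{where }\|\mathbb E_H[\Delta Y]\|\le\|\operatorname{Var}(\Delta)\|^{1/2}.$$

This proves part 1.

Under separate complete validation the identified set is contained in $\Theta_I$, so the outer approximation in Corollary 1 remains valid. The inner approximation there uses Lemma 1 only with $h_\pm\equiv1$. By the last claim of that lemma, these laws give each $(Y,\hat Z,Z_l)$ the same distribution as independent errors do. They are therefore compatible with the additional data, and the proof of Corollary 1 applies unchanged. ∎

## References

Alqallaf, F., S. Van Aelst, V. J. Yohai, and R. H. Zamar (2009). "Propagation of Outliers in Multivariate Data." *Annals of Statistics* 37, 311–331.

Bekker, P., A. Kapteyn, and T. Wansbeek (1987). "Consistent Sets of Estimates for Regressions with Correlated or Uncorrelated Measurement Errors in Arbitrary Subsets of All Variables." *Econometrica* 55, 1223–1230.

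Chamberlain, G., and E. E. Leamer (1976). "Matrix Weighted Averages and Posterior Bounds." *Journal of the Royal Statistical Society, Series B* 38, 73–84.

D'Haultfœuille, X., C. Gaillac, and A. Maurel (2025). "Partially Linear Models under Data Combination." *Review of Economic Studies* 92, 238–267.

Diakonikolas, I., J. Diakonikolas, D. M. Kane, J. C. H. Lee, and T. Pittas (2025). "Linear Regression under Missing or Corrupted Coordinates." arXiv:2509.19242.

Fan, Y., H. Park, B. Pass, and X. Shi (2025). "Partial Identification in Moment Models with Incomplete Data: A Conditional Optimal Transport Approach." arXiv:2503.16098.

Klepper, S. (1988). "Bounding the Effects of Measurement Error in Regressions Involving Dichotomous Variables." *Journal of Econometrics* 37, 343–359.

Klepper, S., and E. E. Leamer (1984). "Consistent Sets of Estimates for Regressions with Errors in All Variables." *Econometrica* 52, 163–184.

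Kreider, B. (2010). "Regression Coefficient Identification Decay in the Presence of Infrequent Classification Errors." *Review of Economics and Statistics* 92, 1017–1023.

Leamer, E. E. (1982). "Sets of Posterior Means with Bounded Variance Priors." *Econometrica* 50, 725–736.

Li, L. (2026). "Econometric Inference with Machine-Learned Proxies: Partial Identification via Data Combination." arXiv:2604.10770, April 2026 version.

Raymaekers, J., and P. J. Rousseeuw (2023). "Challenges of Cellwise Outliers." arXiv:2302.02156.
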